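\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\um}{\underline{m}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{Sketch-and-Lift Revisited: A Short Proof of Exact Recovery\\ for the Subsampled $K$-means Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) clusters Gaussian mixtures accurately, but at a high computational cost. The sketch-and-lift (SL) method of Zhuang, Chen and Yang solves the $K$-means SDP on a random subsample and labels the other points by their nearest centroid. We give a short, self-contained proof of their exact recovery theorem, including the tightness of the SDP at the sharp constant, which they import from earlier work. Tightness follows by summing one identity for squared distances against a feasible matrix, with no dual program. A single Gaussian tail bound then serves both the SDP and the lift. The proof keeps the same separation threshold, allows slightly more clusters, and gives a failure probability that is polynomially small in the sketch size.
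\end{abstract}

\section{INTRODUCTION}

Clustering seeks a partition of $n$ data points into $K$ homogeneous groups, and the $K$-means criterion is the usual way to score a partition of Euclidean data. Optimizing it is NP-hard \citep{Aloise2009}, and the semidefinite programming (SDP) relaxation of \citet{PengWei2007} is a tractable substitute. Under the Gaussian mixture model (GMM), the error of this relaxation decays exponentially in the signal-to-noise ratio \citep{GiraudVerzelen2018}. For clusters of equal size, it recovers every label down to the information-theoretic threshold \citep{ChenYang2021a}. Because the SDP is slow, \citet{Zhuang2022} proposed the \emph{sketch-and-lift} (SL) method, which solves it only on a random fraction $\gamma$ of the data. Their main theorem (Theorem~4.1 there) gives an explicit separation above which SL is exact.

The existing proof has two layers. The inner layer is the tightness theorem of \citet{ChenYang2021a}. It derives the dual program and solves the complementary slackness equations for the multipliers. It then verifies dual feasibility through a lower bound on the classification margins (their Lemma~4.1) and a uniform bound on a data-dependent quadratic form (their Lemma~4.2). The outer layer transfers the hypotheses of that theorem to the sketch, and makes a second margin calculation for the unsampled points.

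In this paper we replace both layers by one direct argument. The dual program and its multipliers give way to the identity~\eqref{eqn:identity}. The uniform bound becomes a one-line estimate of a Frobenius norm. The two margin calculations become one Gaussian tail bound, applied to all $n$ points. The only other probabilistic tools are the inequalities of Chebyshev and Chernoff and the textbook bound on the norm of a Gaussian matrix. No earlier result on clustering is used.

Section~\ref{sec:background} recalls the model and the algorithm. Section~\ref{sec:theory} states the theorem and discusses the origins of the ideas. The complete proof is in Appendix~\ref{sec:proof}.

\section{BACKGROUND}\label{sec:background}

\subsection{Gaussian mixture model}

Let $G_1^*,\dots,G_K^*$ be a partition of $[n]=\{1,\dots,n\}$ with $K\ge2$. We observe
\[
X_i=\mu_k+\epsilon_i\in\bR^p,\qquad i\in G_k^*,
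\]
where the $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2I_p)$. Write $\Delta_{kl}=\|\mu_k-\mu_l\|$ and $\Delta=\min_{k\ne l}\Delta_{kl}$. An estimator achieves \emph{exact recovery} if it returns this partition, up to the names of the clusters.

\subsection{Sketch-and-lift for the $K$-means SDP}

Given $\gamma\in(0,1]$, the SL method proceeds as follows.
\begin{enumerate}
\item (Sketch) Put each index in $T$ with probability $\gamma$, independently of the other indices and of the data. Let $m=|T|$ and $V=(X_i)_{i\in T}\in\bR^{p\times m}$.
\item (Solve) Find a solution $\hat W\in\bR^{m\times m}$ of
\begin{equation}\label{eqn:sdp}
\max_W\ \langle V^\top V,W\rangle\quad\text{subject to}\quad W\succeq0,\ \ \tr(W)=K,\ \ W\vone_m=\vone_m,\ \ W\ge0,
\end{equation}
where $W\succeq0$ means symmetric positive semidefinite and $W\ge0$ is entrywise.
\item (Round) Partition $T$ by applying $K$-means to the rows of the matrix of the top $K$ eigenvectors of $\hat W$.
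\item (Lift) Add each $i\notin T$ to the group whose centroid is nearest to $X_i$.
\end{enumerate}

\section{EXACT RECOVERY GUARANTEES}\label{sec:theory}

\begin{thm}[Exact recovery by SL]\label{thm:main}
For all $\alpha,\kappa>0$ there are $c,C>0$, depending only on $\alpha$ and $\kappa$, with the following property. Suppose that $|G_k^*|=n/K$ for all $k$, and that $\Delta^2\ge(1+\alpha)\bar\Delta_\gamma^2$, where
\begin{equation}\label{eqn:threshold}
\bar\Delta_\gamma^2=4\sigma^2\left(1+\sqrt{1+\frac{Kp}{\gamma n\log n}}\right)\log n .
\end{equation}
If $K\le c\log(\gamma n)$ and $p\le\kappa(\gamma n/K)^2$, then SL achieves exact recovery with probability at least $1-C(\gamma n)^{-c}$.
\end{thm}

Theorem~4.1 of \citet{Zhuang2022} has the same separation condition. It assumes $K\le C_3\log(\gamma n)/\log\log(\gamma n)$ and $p\le C_4(\gamma n/K)^2$, and bounds the failure probability by $C_1(\log(\gamma n))^{-C_2}$. It follows from Theorem~\ref{thm:main} for any $C_3$ and $C_4$, with $\kappa=C_4$ and $C_2=c$. Indeed, $C_3/\log\log(\gamma n)\le c$ once $\gamma n$ exceeds a constant, and below that constant the claim is vacuous for large $C_1$.

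The bound on $p$ is used only to absorb differences between the cluster sizes in the sketch. There are none when $\gamma=1$, so the proof also gives the full-data guarantee of \citet[Corollary~2.2]{ChenYang2021a} in every dimension.

\begin{rem}[Related work on tightness of the SDP]
Dual certificates for~\eqref{eqn:sdp} go back to \citet{Awasthi2015}. \citet{Iguchi2017} introduced a certificate with rank-one off-diagonal blocks, on which \citet{Li2020} and \citet{ChenYang2021a} build. The product in our identity~\eqref{eqn:identity} is a primal counterpart of those blocks, and Corollary~8 of \citet{Iguchi2017} is the closest precedent for Lemma~\ref{lem:tight}. In the certificate, the blocks must have exactly prescribed, data-dependent row sums. Here there are no equations to satisfy, so the levels $b_{kl}$ in the product are free and we take them to be deterministic. The trace identity~\eqref{eqn:trace} is standard in primal analyses that do not seek the sharp constant; see \citet{GiraudVerzelen2018} and \citet[Lemma~C.1]{ChenYang2021b}. \qed
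\end{rem}

\begin{rem}[Related work on Gaussian mixtures and sketching]
Conditioning on the centroids appears in Lemma~4.2 of \citet{ChenYang2021a}, and in the analysis of the lift by \citet{Zhuang2022}, from whom we also take the Chernoff reduction to a fixed sketch. Recently, \citet{ChenYang2026} modified the certificate of \citet{ChenYang2021a} and used the conditional Gaussian law of the margins to obtain sharp partial recovery rates. Their Theorem~3 gives exact recovery by the full SDP for $K\le c\log n$, so this range of $K$ is not new when $\gamma=1$. That theorem is stated without a rate and does not treat the lift. Its proof is in a supplement that we have not examined. \citet{Clum2022} analyze the sketched SDP for deterministic data, using the proximity condition of \citet{Li2020} in place of~\eqref{eqn:threshold}. \qed
\end{rem}

\appendix

\section{PROOF OF MAIN RESULT}\label{sec:proof}

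\subsection{Auxiliary lemmas}

Let $R_k=G_k^*\cap T$, and suppose that these sets are nonempty. Let $m_k=|R_k|$, let $\bar X_k$ be the centroid of $(X_i)_{i\in R_k}$, and put
\[
D_{kl}=\|\bar X_k-\bar X_l\|^2,\qquad v_{kl}=\frac1{m_k}+\frac1{m_l},\qquad P=\sum_{k=1}^K\frac1{m_k}\vone_{R_k}\vone_{R_k}^\top .
\]
The matrix $P$ is an orthogonal projection and is feasible for~\eqref{eqn:sdp}. For $i\in R_k$ and $l\ne k$, define
\begin{equation}\label{eqn:residual}
e_i=X_i-\bar X_k,\qquad u_{il}=\langle e_i,\bar X_l-\bar X_k\rangle .
\end{equation}
Thus $u_{il}$ measures how far the residual $e_i$ points toward cluster $l$. Let $E=(e_i)_{i\in T}\in\bR^{p\times m}$. Residuals sum to zero in each cluster, so $EP=0$ and $\sum_{i\in R_k}u_{il}=0$. Sums over $k\ne l$ run over ordered pairs.

\begin{lem}[Deterministic criterion for tightness]\label{lem:tight}
Suppose that numbers $b_{kl}=b_{lk}>0$ and $\rho\ge0$ satisfy, for all $k\ne l$,
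\[
\text{(a)}\ \ \max_{i\in R_k}u_{il}\le b_{kl},\qquad
\text{(b)}\ \ \sum_{i\in R_k}u_{il}^2\le\rho\,m_kb_{kl},\qquad
\text{(c)}\ \ D_{kl}>2b_{kl}+\lambda v_{kl},
\]
where $\lambda=\|E\|_{\op}^2+\rho m$. Then $P$ is the unique solution of~\eqref{eqn:sdp}.
\end{lem}

\begin{proof}
Let $W$ be feasible, and let $w_{kl}=\sum_{i\in R_k,\,j\in R_l}W_{ij}$. Since $W$ is symmetric with unit row sums,
\[
F(W):=\sum_{i,j\in T}W_{ij}\|X_i-X_j\|^2=2\|V\|_F^2-2\langle V^\top V,W\rangle ,
\]
so~\eqref{eqn:sdp} minimizes $F$. In the same way, $\sum_{i,j}W_{ij}\|e_i-e_j\|^2=2\|E\|_F^2-2\langle E^\top E,W\rangle$. Within a cluster, $X_i-X_j=e_i-e_j$, and hence $F(P)=2\|E\|_F^2$.

For $i\in R_k$ and $j\in R_l$, set $B_{ij}=u_{il}u_{jk}/b_{kl}$ if $k\ne l$, and $B_{ij}=0$ if $k=l$. When $k\ne l$,
\begin{equation}\label{eqn:identity}
\begin{aligned}
\|X_i-X_j\|^2&=\|e_i-e_j\|^2+D_{kl}-2u_{il}-2u_{jk}\\
&=\|e_i-e_j\|^2-2B_{ij}+(D_{kl}-2b_{kl})+\frac{2}{b_{kl}}(b_{kl}-u_{il})(b_{kl}-u_{jk}).
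\end{aligned}
\end{equation}
The last term is nonnegative by (a). Drop it, multiply by $W_{ij}\ge0$, and sum over all pairs, including those within a cluster. With $H=E^\top E+B$, this gives
\begin{equation}\label{eqn:gap}
F(W)-F(P)\ge\sum_{k\ne l}w_{kl}(D_{kl}-2b_{kl})-2\langle H,W\rangle .
\end{equation}

By (b), $\|B\|_F^2\le\sum_{k\ne l}\rho^2m_km_l\le\rho^2m^2$, so $\|H\|_{\op}\le\lambda$. Also $H$ is symmetric, and $HP=0$ because $EP=0$ and $BP=0$. Therefore $H\preceq\lambda(I-P)$, and $W\succeq0$ gives $\langle H,W\rangle\le\lambda\langle I-P,W\rangle$. From $\tr(W)=K$ and $\sum_lw_{kl}=m_k$ we get
\begin{equation}\label{eqn:trace}
\langle I-P,W\rangle=\sum_k\Big(1-\frac{w_{kk}}{m_k}\Big)=\sum_{k\ne l}\frac{w_{kl}}{m_k}=\frac12\sum_{k\ne l}w_{kl}v_{kl}.
\end{equation}
Thus~\eqref{eqn:gap} yields
\[
F(W)-F(P)\ge\sum_{k\ne l}w_{kl}\,(D_{kl}-2b_{kl}-\lambda v_{kl}).
\]
If $W$ is optimal, (c) forces $w_{kl}=0$ for all $k\ne l$. Then $W$ is block diagonal with unit row sums, so $WP=P$. By~\eqref{eqn:trace}, the positive semidefinite matrices $W$ and $I-P$ have zero inner product, so $W(I-P)=0$. Hence $W=P$.
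\end{proof}

We also use four standard facts. The last is Theorem~II.13 of \citet{DavidsonSzarek2001}.
\begin{itemize}
\item[(F1)] If $S$ is binomial with mean $s$ and $0<\tau<1$, then $\bP(|S-s|>\tau s)\le2e^{-\tau^2s/3}$.
\item[(F2)] If $Y\sim N(\theta,vI_d)$, then $\|Y\|^2$ has mean $\|\theta\|^2+dv$ and variance $4v\|\theta\|^2+2dv^2$.
\item[(F3)] If $g$ is centered Gaussian with variance at most $v$, then $\bP(g>t)\le e^{-t^2/(2v)}$ for $t>0$.
\item[(F4)] If $\Xi\in\bR^{p\times m}$ has i.i.d.\ $N(0,1)$ entries, then $\bP(\|\Xi\|_{\op}>\sqrt p+\sqrt m+t)\le e^{-t^2/2}$ for $t>0$.
\end{itemize}

\subsection{Proof outline for Theorem~\ref{thm:main}}

We take $b_{kl}$ slightly below $\Delta_{kl}^2/2$. Step~1 fixes a nearly balanced sketch. Step~2 shows that $u_{il}\le b_{kl}$ for all $n$ points, sampled or not; this is the only place where the sharp constant in~\eqref{eqn:threshold} is needed. Step~3 applies Lemma~\ref{lem:tight} to the sampled points, and Step~4 reads off the labels of the others.

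\subsection{Proof of Theorem~\ref{thm:main}}

By scaling, assume $\sigma=1$. Write $N=\gamma n$, $s=N/K$ and $L=\log n\ge\log N$. Put $\eta=\alpha/3$, and fix $\beta\in(0,1/5)$ so small that
\begin{equation}\label{eqn:beta}
\frac{1+\beta}{1+2\eta}\le\frac{(1-5\beta)^2}{1+\eta}.
\end{equation}
Let $c=\min\{\beta^2/2,\ \beta^2/(4\kappa),\ \eta/2\}$. We may assume that $N$ is large in terms of $\alpha$ and $\kappa$, since otherwise the claim is vacuous for large $C$.

\medskip\noindent
\textbf{Step 1: reduction to a fixed sketch.}
Let $\tau=\beta\sqrt{\log N/(\kappa s)}$. As $s\ge N/\log N$, for large $N$ we have $\tau\le1/3$ and $(1+\alpha)(1-\tau)\ge1+2\eta$. By (F1), except with probability $2KN^{-\beta^2/(3\kappa)}$, we have $|m_k-s|\le\tau s$ for all $k$. From now on we condition on such a $T$, which does not change the law of the data. With $\um=\min_km_k$, we claim that
\begin{equation}\label{eqn:sketch}
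\Delta^4\ge8(1+2\eta)L\Big(\Delta^2+\frac{2p}{\um}\Big),\qquad
m\le\beta^2\um L,\qquad
\Big|\frac p{m_k}-\frac p{m_l}\Big|\le\beta\Delta^2 .
\end{equation}
Indeed, $\bar\Delta_\gamma^2$ solves $x=8L(1+2p/(sx))$, whose right side decreases in $x$. Hence $\Delta^2\ge8(1+\alpha)L(1+2p/(s\Delta^2))$, and $\um\ge(1-\tau)s$ gives the first inequality. The second holds because $m/\um\le2K\le\beta^2L$. For the third, $p\le\kappa s^2$ and $\Delta^2\ge\bar\Delta_\gamma^2\ge4\sqrt{pL/s}$ give
\[
\Big|\frac p{m_k}-\frac p{m_l}\Big|\le\frac{3\tau p}{s}=3\beta\sqrt{\frac{p}{\kappa s^2}}\sqrt{\frac{p\log N}{s}}\le\beta\Delta^2 .
\]

\medskip\noindent
\textbf{Step 2: centroids and residuals.}
Since $v_{kl}\le2/\um$ and $\Delta\le\Delta_{kl}$, the first inequality in~\eqref{eqn:sketch} implies
\begin{equation}\label{eqn:pair}
\Delta_{kl}^2+pv_{kl}\le\Delta_{kl}^2\Big(1+\frac{2p}{\um\Delta^2}\Big)\le\frac{\Delta_{kl}^2\Delta^2}{8(1+2\eta)L}.
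\end{equation}
Let $D'_{kl}=\|\mu_k-\bar X_l\|^2-\|\mu_k-\bar X_k\|^2$. The centroids $\bar X_k\sim N(\mu_k,I_p/m_k)$ are independent, so (F2) and~\eqref{eqn:sketch} give
\[
\bE D_{kl}=\Delta_{kl}^2+pv_{kl},\qquad \bE D'_{kl}=\Delta_{kl}^2+\frac p{m_l}-\frac p{m_k}\ge(1-\beta)\Delta_{kl}^2 .
\]
By (F2) and~\eqref{eqn:pair}, both variances are at most $4v_{kl}(\Delta_{kl}^2+pv_{kl})\le\Delta_{kl}^4/(\um L)$. By Chebyshev's inequality, except with probability $2K^2/(\beta^2\um L)\le K^2/\um$,
\begin{equation}\label{eqn:centroids}
|D_{kl}-\Delta_{kl}^2-pv_{kl}|\le\beta\Delta_{kl}^2\quad\text{and}\quad D'_{kl}\ge(1-2\beta)\Delta_{kl}^2\qquad\text{for all }k\ne l.
\end{equation}
Choose
\[
b_{kl}=\tfrac12(1-5\beta)\Delta_{kl}^2,\qquad \underline b=\min_{k\ne l}b_{kl}=\tfrac12(1-5\beta)\Delta^2,\qquad \rho=\frac{\Delta^2}{2L}.
\]
On the event~\eqref{eqn:centroids}, inequalities~\eqref{eqn:pair} and~\eqref{eqn:beta} show that
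\begin{equation}\label{eqn:variance}
0<D_{kl}\le(1+\beta)(\Delta_{kl}^2+pv_{kl})\le\frac{b_{kl}\,\underline b}{2(1+\eta)L}.
\end{equation}

For an unsampled point $i\in G_k^*\setminus T$, put $e_i=\epsilon_i$ and define $u_{il}$ as in~\eqref{eqn:residual}. The family $(e_i)_{i\in[n]}$ is independent of the centroids, because the two are jointly Gaussian and uncorrelated. Condition on centroids that satisfy~\eqref{eqn:centroids}. Each $e_i$ is centered with covariance $I_p$ or $(1-1/m_k)I_p$, so each $u_{il}$ is centered Gaussian with variance at most $D_{kl}$. By (F3) and~\eqref{eqn:variance}, it exceeds $b_{kl}$ with probability at most $n^{-1-\eta}$. Hence, except with probability $Kn^{-\eta}$,
\begin{equation}\label{eqn:margin}
u_{il}\le b_{kl}\qquad\text{for all }k\ne l\text{ and all }i\in G_k^*.
\end{equation}
Under the same conditioning, $(u_{il}/\sqrt{D_{kl}})_{i\in R_k}$ has the law of $m_k$ independent standard normal variables minus their average. Its squared norm is therefore $\chi^2_{m_k-1}$, which by Chebyshev's inequality exceeds $2m_k$ with probability at most $2/m_k$. Using~\eqref{eqn:variance} again, except with probability $2K^2/\um$,
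\begin{equation}\label{eqn:energy}
\sum_{i\in R_k}u_{il}^2\le2m_kD_{kl}\le\rho\,m_kb_{kl}\qquad\text{for all }k\ne l.
\end{equation}

\medskip\noindent
\textbf{Step 3: exact recovery on the sketch.}
We have $E=\Xi(I-P)$ with $\Xi=(\epsilon_i)_{i\in T}$. By (F4), applied conditionally on $T$ alone, $\|E\|_{\op}\le\sqrt p+2\sqrt m$ except with probability $e^{-m/2}\le1/\um$. Assume this bound together with~\eqref{eqn:centroids}, \eqref{eqn:margin} and~\eqref{eqn:energy}. The rest of the argument is deterministic.

Conditions (a) and (b) of Lemma~\ref{lem:tight} hold by~\eqref{eqn:margin} and~\eqref{eqn:energy}. For (c), note that~\eqref{eqn:sketch} gives $\Delta^2\ge8L$, $\Delta^2\ge4\sqrt{pL/\um}$ and $m\le\beta^2\um L$. Thus
\[
\lambda\le p+4\sqrt{pm}+4m+\frac{m\Delta^2}{2L}\le p+\Big(\beta+\frac{\beta^2}2+\frac{\beta^2}2\Big)\um\Delta^2<p+2\beta\um\Delta^2 .
\]
The term $pv_{kl}$ now cancels: by~\eqref{eqn:centroids} and $v_{kl}\le2/\um$,
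\[
D_{kl}-\lambda v_{kl}>(1-\beta)\Delta_{kl}^2-4\beta\Delta^2\ge2b_{kl}.
\]
So $\hat W=P$. The matrix $U$ of its top $K$ orthonormal eigenvectors satisfies $UU^\top=P$. Rows $i$ and $j$ of $U$ are therefore at squared distance $P_{ii}+P_{jj}-2P_{ij}$, which vanishes exactly when $i$ and $j$ lie in the same $R_k$. Thus $R_1,\dots,R_K$ is the only partition of the rows into $K$ groups with zero $K$-means cost, and the rounding returns it.

\medskip\noindent
\textbf{Step 4: the lift.}
By Step~3, the lift uses the centroids $\bar X_1,\dots,\bar X_K$. For $i\in G_k^*\setminus T$ and $l\ne k$, \eqref{eqn:centroids} and~\eqref{eqn:margin} give
\[
\|X_i-\bar X_l\|^2-\|X_i-\bar X_k\|^2=D'_{kl}-2u_{il}\ge(1-2\beta)\Delta_{kl}^2-2b_{kl}=3\beta\Delta_{kl}^2>0 .
\]
So every unsampled point is assigned to its own cluster.

It remains to add the exceptional probabilities. Since $\um\ge2N/(3K)$, $n\ge N$ and $K\le\log N$, their sum is at most
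\[
2KN^{-\beta^2/(3\kappa)}+Kn^{-\eta}+\frac{6K^3}{N}\le CN^{-c}.
\]
This proves Theorem~\ref{thm:main}. \qed

\end{document}
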